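\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\lo}{\underline{\lambda}}

\title{Group Competition and Guaranteed Turnout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which rule for rewarding groups of voters delivers the most votes in its worst equilibrium. The setting is the prize-only Poisson voting game of Smith, Bueno de Mesquita and LaGatta, with $K$ large groups of equal expected size, a common voting cost $c$ and prizes worth at most $\zeta$ per member. Let $\Lambda=\zeta^2/(2\pi c^2)$ and let $\zeta/c$ grow. A vote quota can sustain $\Lambda$ votes per group, yet no rule that judges groups separately guarantees more than $\zeta/c$ per group. With two groups, winner-take-all guarantees a total of $\Lambda$. It is asymptotically optimal among all monotone rules (those under which a group's own votes never hurt it), including discriminatory ones. With $K$ groups, the best symmetric rule guarantees $(K-1)\Lambda$ asymptotically, and it mobilizes every group from any initial turnout. Finally, with uncapped nonnegative monotone prizes, the least expected prize that makes a fixed interior turnout rate stable is asymptotically $c\sqrt{\pi\lambda^*/2}$, where $\lambda^*$ is the vote per group. With two or more groups the same amount suffices to make that turnout the unique, globally attracting equilibrium.
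\end{abstract}

\section{Introduction}

The secret ballot hides what each citizen does, but it reveals what each ward does. Smith, Bueno de Mesquita and LaGatta (2017, henceforth SBL) show that this is enough to buy turnout. If a party promises a prize to its most supportive group, then a citizen who cannot affect the result of the election may still vote in order to affect where the prize goes. SBL analyze two particular rules, rewarding the best group and punishing the worst, and they set aside the comparison of all possible rules.

That comparison raises a difficulty for the theory. Vote totals in a Poisson game are independent across groups, so judging one ward against another only adds noise. A party could instead promise the prize to every ward that meets a fixed quota. With a well chosen quota, a prize of the same value sustains twice the turnout that it sustains in a contest between two wards. Why, then, should a politician make groups compete?

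Our answer is that a quota works only if voters expect it to be met. A ward that expects to fall far short has no reason to vote. A rival, in contrast, sets a standard that is low when turnout is low and rises as turnout rises. We therefore evaluate a rule by its \emph{guaranteed turnout}, the expected total vote in its worst equilibrium. We work in SBL's non-competitive setting, in which voters care only about prizes. There are $K$ groups of equal expected size and every voter has the same cost $c$. Write $\zeta$ for the largest prize per member and $\Lambda=\zeta^2/(2\pi c^2)$. For large $\zeta/c$, and groups large enough not to run out of voters, quotas can sustain $K\Lambda$ votes, but they guarantee only of order $\sqrt{\Lambda}$.

Our first theorem concerns two groups and all \emph{monotone} rules, those under which a group never loses by delivering another vote. Such rules may use quotas, handicaps, lotteries and penalties, may favor one group, and may give the full prize to both. Asymptotically none guarantees more than $\Lambda$ votes, and winner-take-all guarantees that many. The rule that SBL assume is thus the solution to a design problem.

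Our second theorem shows that with $K$ groups the best guarantee among symmetric rules is asymptotically $(K-1)\Lambda$. Protection against coordination failure costs the votes of one group, however many groups there are. The optimal rule rewards each group that comes close to the average of the others. With many groups it yields nearly twice the turnout of the paired contests that SBL recommend for rival prizes. It also mobilizes all $K$ groups from any starting point, whatever the speeds at which they adjust, so SBL's Duvergerian limit of two groups does not extend to prizes in general. For $K\geq3$ we do not settle whether discrimination helps. We prove that among monotone rules it adds at most four fifths of $\Lambda$.

Our third theorem removes the cap on prizes and counts expected spending. Suppose the party wants a fixed interior turnout rate, amounting to $\lambda^*$ votes in each large group, and uses nonnegative monotone prizes. It can make this an equilibrium at an arbitrarily small expected prize. If the equilibrium is to be stable, the expected prize must be at least about $c\sqrt{\pi\lambda^*/2}$. If it is to be unique and groups are judged separately, the expected prize must be at least $c\lambda^*$. Once rewards can depend on other groups' votes, uniqueness and global convergence cost no more, to first order, than local stability.

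\section{Literature Review}

Schwartz (1987) argues that a vote can be decisive for the treatment of the voter's precinct. Smith and Bueno de Mesquita (2012) formalize this idea with contingent prize allocation rules, and SBL embed it in the Poisson games of Myerson (1998). Smith and Bueno de Mesquita (2019) compare a wider range of rules in a related model of group effort. Gingerich and Medina (2013) and Rueda (2015) study vote buying enforced through aggregate returns. Square root bounds on individual influence, such as the one behind the benchmark $\Lambda$, are well known (Fudenberg, Levine and Pesendorfer 1998; Al-Najjar and Smorodinsky 2000). They restrict what can happen in some equilibrium. Our concern is what must happen in every equilibrium.

Tournament theory begins with Lazear and Rosen (1981). The usual case for relative evaluation, and for comparing an agent with the average of the others, is that it removes common shocks (Holmstr\"om 1982; Green and Stokey 1983; Shleifer 1985; see Fleckinger, Martimort and Roux 2024 for a survey). We borrow that form of comparison, but our model has no common shocks. Our explanation is closer to the experimental finding that competition between groups improves coordination within them (Bornstein, Gneezy and Nagel 2002).

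Our criterion comes from the literature on unique implementation. Segal (2003) and Winter (2004) show that it often calls for discrimination among identical agents, which is why we allow discriminatory rules. Halac, Kremer and Winter (2024) and Camboni and Porcellacchia (2023) study monitoring under this criterion, and Cusumano, Gan and Pieroth (2024) find that it can favor competition between subteams. Those papers implement work by every member of a known team. Here group sizes are uncertain, rewards are common to a group, and the attainable level of participation is the unknown. The construction in Section~\ref{sec:cost} uses two older ideas: large payments in rare events (Mirrlees 1999), and letting one agent's behavior trigger a change in another's incentives (Ma 1988). Dal B\'o (2007) and Park and Song (2025) likewise exploit promises that are not paid in equilibrium.

\section{Model Setup}

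There are $K\geq2$ groups, whose sizes are independent Poisson random variables with mean $n$. Each citizen either votes for the party, at cost $c>0$, or abstains. If members of group $k$ vote with probability $p_k$, then the group's vote $A_k$ is Poisson with mean $\lambda_k=np_k\in[0,n]$. We write $A=(A_1,\dots,A_K)$, $\lambda=(\lambda_1,\dots,\lambda_K)$ and $f_t(a)=e^{-t}t^a/a!$. The standard normal density and distribution function are $\phi$ and $\Phi$.

A \emph{rule} $g$ gives each member of group $k$ a prize of expected value $g_k(A)$. Until Section~\ref{sec:cost} we require $0\leq g_k\leq\zeta$. Adding a constant to $g_k$ does not affect incentives, so this covers penalties, with $\zeta$ the gap between the best and the worst treatment. A rule is
\begin{itemize}
\item \emph{monotone} if each $g_k$ is nondecreasing in $A_k$;
\item \emph{separate} if each $g_k$ depends only on $A_k$;
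\item \emph{symmetric} if, for every $j$ and $k$, some relabeling of the groups takes $j$ to $k$ and leaves the rule unchanged.
\end{itemize}
Symmetric rules include all anonymous rank-order schemes and all divisions of the groups into identical anonymous contests. SBL's Winner-Takes-All (WTA) rule is $g_k=\zeta\,\mathbf 1\{A_k=\max_jA_j>0\}$.

By environmental equivalence (Myerson 1998), a citizen regards the votes of everyone else as distributed like $A$. An abstainer in group $k$ therefore expects $U_k(\lambda)=\E\,g_k(A)$, and voting raises her expected prize by the \emph{prize pivot}
\begin{equation}\label{eq:pivot}
PP_k(\lambda)=\E\,[g_k(A+e_k)-g_k(A)]=\frac{\partial U_k}{\partial\lambda_k}
=\frac{\E\,[g_k(A)(A_k-\lambda_k)]}{\lambda_k}.
\end{equation}
Here $e_k$ is the $k$th unit vector, and the last expression requires $\lambda_k>0$. A profile $\lambda$ is an \emph{equilibrium} if $PP_k\geq c$ whenever $\lambda_k>0$ and $PP_k\leq c$ whenever $\lambda_k<n$. Equilibria are the fixed points of the continuous map
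\begin{equation}\label{eq:map}
\Psi_k(c,\lambda)=\min\{n,\max\{0,\lambda_k+PP_k(\lambda)-c\}\},
\end{equation}
so they form a nonempty compact set. The \emph{guaranteed turnout} of $g$ is
\[
V(g)=\min\Big\{\sum_k\lambda_k:\ \lambda\text{ is an equilibrium under }g\Big\}.
\]

We also consider behavior out of equilibrium. An \emph{adjustment path} is a Lipschitz function $\lambda:[0,\infty)\to[0,n]^K$ such that, for almost every $t$,
\begin{equation}\label{eq:adjust}
\dot\lambda_k(t)=r_k(t)\,\big(PP_k(\lambda(t))-c\big),
\end{equation}
except that $\dot\lambda_k=0$ when (\ref{eq:adjust}) would take $\lambda_k$ out of $[0,n]$. The speeds $r_k$ are arbitrary measurable functions with values in some compact subset of $(0,\infty)$. Every equilibrium is a constant adjustment path.

Set $\Lambda=\zeta^2/(2\pi c^2)$. Until Section~\ref{sec:cost}, $o(1)$ refers to $\zeta/c\to\infty$ with $K$ fixed, uniformly in $n$ and in the rule.

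\section{Pivotality and Quotas}

We begin with two elementary benchmarks.

\begin{proposition}\label{prop:quota}
(i) In every equilibrium of a monotone rule, $\lambda_k\leq(1+o(1))\Lambda$ for each $k$. For every $\delta\in(0,1)$ and large $\zeta/c$, some quota rule $g_k=\zeta\,\mathbf 1\{A_k>q\}$ has an equilibrium with $\lambda_k\geq\min\{n,(1-\delta)\Lambda\}$ for each $k$.

(ii) Every separate rule has $V(g)\leq K\zeta/c$.
\end{proposition}

\begin{proof}
(i) Let $m(t)=\max_af_t(a)$. This function is nonincreasing, because $f_{t+u}$ is the convolution of $f_t$ and $f_u$, and $m(t)\sim(2\pi t)^{-1/2}$. Given the other groups' votes, the increments of a monotone $g_k$ are nonnegative and sum to at most $\zeta$. Hence $PP_k\leq\zeta m(\lambda_k)$, which gives the bound. Now let $t=\min\{n,(1-\delta)\Lambda\}$ and let $q$ be a mode of $f_t$. The quota rule has pivot $\zeta m(t)>c$ at $t$, so it has an equilibrium in $[t,n]^K$.

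(ii) Let $t_k$ be the smallest $t\geq0$ with $PP_k(t)\leq c$. Since $\int_0^tPP_k=U_k(t)-U_k(0)\leq\zeta$, we have $t_k\leq\zeta/c$. The profile $\lambda_k=\min\{n,t_k\}$ is an equilibrium.
\end{proof}

Part (ii) rests on the fact that a separate rule must keep the pivot above $c$ all the way from zero to the turnout it guarantees. There is a version of this fact for every rule.

\begin{proposition}\label{prop:path}
Under any rule there is a connected set $C\subset[0,n]^K$ that contains both $0$ and an equilibrium, such that $PP_k(\lambda)\geq c$ whenever $\lambda\in C$ and $\lambda_k>0$.
\end{proposition}

\begin{proof}
Browder's (1960) theorem states that if $X\subset\R^K$ is nonempty, compact and convex and $\Psi:[c_0,c_1]\times X\to X$ is continuous, then $\{(c',x):\Psi(c',x)=x\}$ has a connected subset that meets both $\{c_0\}\times X$ and $\{c_1\}\times X$. Apply it to (\ref{eq:map}) with costs $c'\in[c,c+\zeta]$, and let $C$ be the projection of this subset on $[0,n]^K$. Every point of $C$ is an equilibrium for some cost $c'\geq c$. At cost $c+\zeta$ the only equilibrium is $0$, because $PP_k\leq\zeta$.
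\end{proof}

\subsection{Asymptotic Limits on Pivotality}

A quota makes voters highly pivotal near one profile. We now bound how pivotal they can be along an entire path. We state the bound for the normal approximation to the game and transfer it to the Poisson game in the next section.

A \emph{threshold measure} for group $k$ is a measure on $\R^K$ of the form $\nu_k(dz)=T_k(z_{-k},dz_k)\,dz_{-k}$, where each $T_k(z_{-k},\cdot)$ is a nonnegative measure of mass at most one. It records where the prize of group $k$ steps up, given the other groups' votes. Its \emph{normal pivot} is
\[
\Pi_k(x)=(2\pi)^{-(K-1)/2}\int e^{-|z-x|^2/2}\,\nu_k(dz)\in[0,1].
\]
Let $b_2=1$, and let $b_K=K-\frac15$ for $K\geq3$.

\begin{lemma}\label{lem:normal}
Let $\kappa_1,\dots,\kappa_K>0$ satisfy $\sum_k\kappa_k^2>b_K$. There is a constant $L$, depending only on $\kappa$, such that for any threshold measures, every continuous path on which $\Pi_k\geq\kappa_k$ for all $k$ has diameter at most $L$.
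\end{lemma}

\begin{proof}
First let $K=2$, and call the path $\Gamma$. We treat the first coordinate as horizontal and the second as vertical.

1) Consider a subpath whose endpoints are a distance $\ell>0$ apart and which lies in a rectangle of width $W$ and height $H$. We claim that
\begin{equation}\label{eq:box}
\kappa_1\ell\leq H+3\sqrt\ell,\qquad \kappa_2\ell\leq W+3\sqrt\ell.
\end{equation}
Let $x^0$ be its initial point and $v$ the unit vector pointing from $x^0$ to its final point. For $u\in[0,\ell]$ let $x(u)$ be the first point of the subpath with $v\cdot(x-x^0)=u$. The hitting time is monotone in $u$, so $x(u)$ is measurable. Put $\rho(z)=\int_0^\ell\phi(|z-x(u)|)\,du$. Since $|z-x(u)|\geq|v\cdot(z-x^0)-u|$, we have $\rho\leq1$. If $z_2$ is at distance $r$ from the vertical range of the rectangle, then also $\rho(z)\leq\ell\phi(r)$, and hence $\rho(z)\leq\sqrt{\ell\phi(r)}$. The marginal of $\nu_1$ on $z_2$ is at most Lebesgue measure. Therefore
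\[
\kappa_1\ell\leq\int_0^\ell\Pi_1(x(u))\,du=\int\rho\,d\nu_1\leq H+2\int_0^\infty\sqrt{\ell\phi(r)}\,dr\leq H+3\sqrt\ell.
\]
The second inequality follows by exchanging the coordinates.

2) Since $\kappa_1^2+\kappa_2^2>1$, we may label the groups so that $2\kappa_1>\sqrt2$. Then any two points $x,y$ of $\Gamma$ at the same height are less than $3$ apart. Otherwise every $z_1$ is at least $3/2$ from one of $x_1$ and $y_1$, which gives $\Pi_1(x)+\Pi_1(y)\leq1+e^{-9/8}<\sqrt2$.

3) Let $x$ and $y$ be a leftmost and a rightmost point of $\Gamma$. Put $W=y_1-x_1$ and $H=|y_2-x_2|$. If $H=0$, then $W<3$. Otherwise the part of $\Gamma$ between $x$ and $y$ contains a subpath that runs from height $x_2$ to height $y_2$ and stays between those heights. This subpath lies in the rectangle with opposite corners $x$ and $y$. By step 2 its endpoints are within $3$ of $x$ and $y$, so the distance $\ell$ between them satisfies $\sqrt{W^2+H^2}\leq\ell+6$. Taking Euclidean norms in (\ref{eq:box}),
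\[
|\kappa|\,\ell\leq\ell+6+5\sqrt\ell.
\]
Because $|\kappa|>1$, this bounds $\ell$, and so it bounds the width $W$ of $\Gamma$. Finally, apply the second inequality in (\ref{eq:box}) to the subpath between a lowest and a highest point of $\Gamma$. This bounds the height of $\Gamma$ and completes the case $K=2$.

Now let $K\geq3$. We show that $L=2$ works, by a two-point argument of the kind familiar from statistics. A path of greater diameter contains points $x,y$ with $|x-y|=2$. Put $h_k=|x_k-y_k|/2$, so that $\sum_kh_k^2=1$. For every real $u$,
\[
\tfrac12\big(e^{-(u-h_k)^2/2}+e^{-(u+h_k)^2/2}\big)=e^{-(u^2+h_k^2)/2}\cosh(uh_k)\leq e^{-h_k^2/2}\leq1-(1-e^{-1/2})h_k^2.
\]
The pointwise minimum of the standard normal densities centered at $x_{-k}$ and $y_{-k}$ has integral at least $2\Phi(-1)$. Apply the display on this common part of the two densities, and the bound $e^{-u^2/2}\leq1$ on the remainder. This gives
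\[
\kappa_k\leq\tfrac12\big(\Pi_k(x)+\Pi_k(y)\big)\leq1-2\Phi(-1)(1-e^{-1/2})h_k^2\leq1-0.12\,h_k^2.
\]
Squaring and summing yields $\sum_k\kappa_k^2\leq K-0.22$, a contradiction.
\end{proof}

The intuition for two groups is as follows. As turnout moves along the path, each group's threshold has to move with it, and a threshold can respond only to the other group's vote. That response imports noise. A steep path imports little noise for group 1 and a great deal for group 2, and a flat path does the reverse. Step 3 shows that bending the path does not evade this tradeoff.

\section{Competition between Two Groups}

\begin{proposition}\label{prop:upper}
Every monotone rule satisfies $V(g)\leq(b_K+o(1))\Lambda$.
\end{proposition}

\begin{proof}
Suppose instead that $V(g)>(b_K+\delta)\Lambda$ for some $\delta>0$, along a sequence of games with $\zeta/c\to\infty$. Let $\lambda^\circ$ be the equilibrium given by Proposition~\ref{prop:path}. By Proposition~\ref{prop:quota} we may pass to a subsequence on which $\lambda_k^\circ/\Lambda\to y_k\leq1$ for each $k$. Since $\sum_ky_k>b_K\geq K-1$, every $y_k$ is positive. Choose $\eta\in(0,\frac12)$ such that $\kappa_k=(1-2\eta)\sqrt{y_k}$ satisfies $\sum_k\kappa_k^2>b_K$, and let $L$ be given by Lemma~\ref{lem:normal}.

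Put $\sigma_k=\sqrt{\lambda_k^\circ}$ and introduce the coordinates $x_k=(\lambda_k-\lambda_k^\circ)/\sigma_k$ and $z_k(a_k)=(a_k-\lambda_k^\circ)/\sigma_k$. For $z_{-k}$ in the cell $\prod_{j\neq k}[z_j(a_j),z_j(a_j+1))$, let $T_k(z_{-k},\cdot)$ place mass $(g_k(a+e_k)-g_k(a))/\zeta$ at $z_k(a_k)$, for each $a_k\geq0$. Outside these cells let $T_k=0$. Because $g$ is monotone, this defines a threshold measure.

By the local central limit theorem, $\sigma_kf_{\lambda_k}(a_k)-\phi(z_k(a_k)-x_k)\to0$ uniformly in $a_k$. By Scheff\'e's lemma, the histogram of $A_{-k}$ over the cells differs by $o(1)$ in $L^1$ from the standard normal density centered at $x_{-k}$. Both statements hold uniformly for $|x|\leq L+1$. Since each $T_k(z_{-k},\cdot)$ has mass at most one, it follows that on this ball $\sigma_kPP_k/\zeta=\phi(0)\Pi_k(x)+o(1)$. Equivalently,
\begin{equation}\label{eq:transfer}
\Pi_k(x)=\sqrt{\lambda_k^\circ/\Lambda}\;\frac{PP_k(\lambda)}{c}+o(1).
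\end{equation}

Consider the set of profiles at which, for every $k$, either $\lambda_k<1$ or $PP_k>(1-\eta)c$. It is relatively open in $[0,n]^K$ and contains the connected set $C$. Hence it contains a continuous path from $\lambda^\circ$ to $0$. Stop this path when it first reaches $|x|=L+1$. Far enough along the sequence, every $\lambda_k$ exceeds $1$ on the stopped path, so (\ref{eq:transfer}) gives $\Pi_k\geq\kappa_k$ there for all $k$. This contradicts Lemma~\ref{lem:normal}.
\end{proof}

\begin{theorem}\label{thm:two}
Optimality of Winner-Takes-All: Let $K=2$. As $\zeta/c\to\infty$,
\[
\sup_{g\text{ monotone}}V(g)\ \sim\ V(\mathrm{WTA})\ \sim\ \min\{2n,\Lambda\}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} and the bound $V\leq2n$ give the upper bound. Under WTA, which is monotone,
\[
PP_1=\zeta\big[\Pr(A_2=A_1+1)+\Pr(A_1=A_2=0)\big]
=\zeta e^{-\lambda_1-\lambda_2}\Big[1+\lambda_2\sum_{a\geq0}\frac{(\lambda_1\lambda_2)^a}{a!\,(a+1)!}\Big].
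\]
Thus $\lambda_1<\lambda_2$ implies $PP_1>PP_2$, which is SBL's underdog effect. An equilibrium with $\lambda_1<\lambda_2$ would require $PP_1\leq c\leq PP_2$, and likewise with the groups exchanged. So every equilibrium has the form $(t,t)$. The function $PP_1(t,t)/\zeta$ is positive and continuous on $[0,\infty)$, and it is asymptotic to $(4\pi t)^{-1/2}$. An equilibrium with $t<n$ has $PP_1(t,t)\leq c$, and therefore $t\geq(1-o(1))\Lambda/2$.
\end{proof}

Except in a tie, WTA hands out a single prize. The rules it is compared with in Theorem~\ref{thm:two} may hand out two. Neither the second prize nor the freedom to play favorites raises guaranteed turnout to first order.

\section{Competition among Many Groups}

\begin{theorem}\label{thm:many}
The $K-1$ Law: Let $K\geq2$. As $\zeta/c\to\infty$,
\[
\sup_{g\text{ symmetric}}V(g)\ \sim\ \min\{Kn,(K-1)\Lambda\}.
\]
Further, for every $\delta\in(0,1)$ and all large $\zeta/c$, there is a monotone symmetric rule, not depending on $n$, under which every adjustment path satisfies
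\begin{equation}\label{eq:goal}
\min_k\lambda_k(t)\geq\min\Big\{n,\ (1-\delta)\frac{K-1}{K}\Lambda\Big\}\qquad\text{for all large }t.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the upper bound]
Under a symmetric rule, all groups have the same pivot $P(t)$ and the same expected prize $U(t)$ at the profile $(t,\dots,t)$. Let $S=\sum_jA_j$. Then $U'(t)=\E[g_1(A)(S-Kt)]/t$, and so by (\ref{eq:pivot})
\[
P(t)=\frac{\E[g_1(A)(A_1-S/K)]}{t}+\frac{U'(t)}{K}\leq\zeta\,\frac{\E(A_1-S/K)^+}{t}+\frac{U'(t)}K.
\]
The variable $A_1-S/K$ has mean zero and variance $t(K-1)/K$. By the central limit theorem, the first term on the right is asymptotic to $c\sqrt{t_*/t}$, where $t_*=(K-1)\Lambda/K$. The integral of the second term over any interval is at most $\zeta/K=o(ct_*)$. For fixed $\delta>0$ and large $\zeta/c$, the average of $P$ over $[(1+\delta)t_*,(1+2\delta)t_*]$ is therefore less than $c$. Hence the smallest $t_0\geq0$ with $P(t_0)\leq c$ is at most $(1+2\delta)t_*$. The profile with every $\lambda_k=\min\{n,t_0\}$ is an equilibrium.
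\end{proof}

Since equilibria are constant adjustment paths, it remains only to prove (\ref{eq:goal}).

\subsection{An Optimal Rule}

Choose units so that $c=1$. Fix $\varepsilon\in(0,1)$ and define
\[
s=\sqrt{\frac K{K-1}},\quad \eta=\frac{\varepsilon}{4K},\quad \alpha=\frac1{\Phi(-\eta/2)},\quad \gamma=e^{(\varepsilon+\eta/2)^2/2},\quad \tau=\frac{\Lambda}{\gamma^2s^2},\quad \bar\tau=e^{2\varepsilon\eta}\tau.
\]
We take $\varepsilon$ small enough that $\gamma^{-2}\geq1-\delta$. Let $M_k=\sum_{j\neq k}A_j/(K-1)$ be the average vote of group $k$'s rivals, and let $\mu_k=\E M_k$. Let $\theta(y)$ equal $0$ for $y\leq\sqrt\zeta$, equal $1$ for $y\geq2\sqrt\zeta$, and be linear in between. The rule is
\begin{equation}\label{eq:rule}
\begin{split}
g_k(A)={}&\theta(M_k)\,\gamma s\sqrt{2\pi\min\{M_k,\tau\}}\ \mathbf 1\big\{A_k>M_k-\varepsilon s\sqrt{M_k}\big\}\\
&+(1-\theta(M_k))\,\alpha\min\{A_k,\lfloor M_k\rfloor+2\}.
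\end{split}
\end{equation}
The first term awards a prize, which grows with the rivals' turnout, to any group that nearly matches the rivals' average. The second term is a small payment per vote that starts the process when turnout is very low. The rule is monotone and symmetric. It satisfies $g_k\leq\zeta$ for large $\zeta$, because $\gamma s\sqrt{2\pi\tau}=\zeta$ and $\alpha(2\sqrt\zeta+2)\leq\zeta$.

We measure the lead of group $k$ by $X_k=2(\sqrt{\lambda_k}-\sqrt{\mu_k})/s$, and we write $\omega(\mu)=\min\{1,\sqrt{\tau/\mu}\}$.

\begin{lemma}\label{lem:approx}
Along any sequence of profiles with $\zeta\to\infty$, $\lambda_k\to\infty$ and $X_k\geq-\varepsilon$, rule (\ref{eq:rule}) satisfies
\begin{equation}\label{eq:approx}
PP_k=\theta(\mu_k)\,\gamma\,\omega(\mu_k)\,e^{-(X_k+\varepsilon)^2/2}+(1-\theta(\mu_k))\,\alpha\,\Phi(-X_k)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript on $M$, $\mu$ and $X$, and put $a=\lfloor M-\varepsilon s\sqrt M\rfloor$. Then
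\[
PP_k=\E\Big[\theta(M)\gamma s\sqrt{2\pi\min\{M,\tau\}}\,f_{\lambda_k}(a)\Big]+\alpha\,\E\big[(1-\theta(M))\mathbf 1\{A_k\leq M+1\}\big].
\]
Stirling's formula and the inequality $\log u\leq u-1$ give $f_t(a)\leq(2\pi a)^{-1/2}e^{-(\sqrt t-\sqrt a)^2}$ for $a\geq1$. For large $\zeta$ we have $a\geq M/2$ whenever $\theta(M)>0$, so the first integrand is at most $2\gamma s\,e^{-(\sqrt{\lambda_k}-\sqrt a)^2}$. The variables $\sqrt M-\sqrt\mu$ and $\sqrt{A_k}-\sqrt{\lambda_k}$ have second moments at most one. In particular $\theta(M)-\theta(\mu)\to0$ in probability, since $\theta(y)$ has Lipschitz constant $O(\zeta^{-1/4})$ as a function of $\sqrt y$.

By passing to subsequences we may assume $X\to x\in[-\varepsilon,\infty]$. If $x=\infty$, these bounds show that both expectations vanish, as does the right side of (\ref{eq:approx}). If $x$ is finite, then $\mu\sim\lambda_k$, and $(A_k-M)/(s\sqrt\mu)$ converges in distribution to $N(x,1)$. This gives the second term. Also, $(a-\lambda_k)/\sqrt\mu$ converges in distribution to $Y\sim N(-s(x+\varepsilon),1/(K-1))$, and $\E\phi(Y)=\phi(x+\varepsilon)/s$. The local central limit theorem and bounded convergence now give the first term.
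\end{proof}

\subsection{Asymmetry and Adjustment}

Let $\hi=\max_k\lambda_k$ and $\lo=\min_k\lambda_k$, and let $\Delta=2\big(\sqrt{\hi}-\sqrt{\lo}\big)/s$. A \emph{leader} is a group with turnout $\hi$, and a \emph{laggard} is a group with turnout $\lo$.

\begin{proposition}\label{prop:signs}
For all large $\zeta$, rule (\ref{eq:rule}) has the following properties at every $\lambda\in[0,\infty)^K$.

Every leader has $PP_k<1$ if (a) $\hi\geq\bar\tau$, or (b) $\hi\geq\zeta^{1/4}$ and $\Delta\geq\varepsilon/2$.

Every laggard has $PP_k>1$ if (c) $\hi\leq2\zeta^{1/4}$, or (d) $\Delta\leq\varepsilon$ and $\lo\leq\tau$, or (e) $\varepsilon/2\leq\Delta\leq\varepsilon$ and $\hi\leq\bar\tau$.
\end{proposition}

\begin{proof}
For a leader or a laggard, $|\lambda_k-\mu_k|\geq(\hi-\lo)/(K-1)$. Dividing by $\sqrt{\lambda_k}+\sqrt{\mu_k}\leq2\sqrt{\hi}$ shows that $\Delta/(2K)\leq|X_k|\leq\Delta$. Leaders have $X_k\geq0$ and laggards have $X_k\leq0$. It suffices to check each claim along an arbitrary sequence of profiles with $\zeta\to\infty$, passing to subsequences as needed.

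(a) If $X_k\to\infty$, then $PP_k\to0$. If $X_k$ is bounded, then $\mu_k\sim\hi$, so $\theta(\mu_k)=1$ and $\omega(\mu_k)\leq e^{-\varepsilon\eta}+o(1)$. By (\ref{eq:approx}),
\[
\limsup PP_k\leq\gamma e^{-\varepsilon\eta-\varepsilon^2/2}=e^{-\varepsilon\eta/2+\eta^2/8}<1.
\]

(b) Here $X_k\geq\eta$, and both $\gamma e^{-(\varepsilon+\eta)^2/2}$ and $\alpha\Phi(-\eta)$ are less than one.

(c) By Markov's inequality, $\Pr(\theta(M_k)>0)\to0$. Since $\alpha>2$, it is enough to show that $\Pr(A_k\leq M_k+1)\geq\frac12$. Raising $\lambda_k$ to $\mu_k$ only lowers this probability. After that change, $A_k$ given the total vote $S$ is binomial with parameters $S$ and $1/K$. A binomial variable is at most the ceiling of its mean with probability at least $\frac12$ (Kaas and Buhrman 1980), and $A_k\leq\lceil S/K\rceil$ implies $A_k\leq M_k+1$.

In (d) and (e) we may assume that (c) does not apply. Then $\lo\to\infty$ and (\ref{eq:approx}) holds.

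(d) Here $X_k\in[-\varepsilon,0]$ and $\omega(\mu_k)\to1$. Both $\gamma e^{-\varepsilon^2/2}$ and $\alpha/2$ exceed one.

(e) Here $X_k\in[-\varepsilon,-\eta]$ and $\omega(\mu_k)\geq e^{-\varepsilon\eta}$. Both $\gamma e^{-\varepsilon\eta-(\varepsilon-\eta)^2/2}=e^{\varepsilon\eta/2-3\eta^2/8}$ and $\alpha/2$ exceed one.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:many}]
Fix a large $\zeta$ and an adjustment path. At almost every time, the derivative of $\hi$ is that of any leader and the derivative of $\lo$ is that of any laggard. Conditions (a)--(e) define compact subsets of $[0,n]^K$, and the speeds are bounded below. Hence $\hi$ falls at a rate bounded away from zero under (a) or (b). Likewise $\lo$ rises at a rate bounded away from zero under (c), (d) or (e), provided $\lo<n$.

1) By (a), after a finite time $\hi\leq\bar\tau$ forever. We consider only later times.

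2) Let $R$ be the closed set on which $\hi\leq\zeta^{1/4}$ or $\Delta\leq\varepsilon/2$. Outside $R$ condition (b) holds, so the path reaches $R$ in finite time. Suppose it is outside $R$ at some later time, and let $t_0$ be the last earlier time at which it is in $R$. Just after $t_0$, condition (b) holds and, by continuity, so does (c) or (e). So $\hi$ falls and $\lo$ rises. Such changes cannot take a profile out of $R$, a contradiction. The path therefore stays in $R$.

3) In $R$, either (c) or (d) holds whenever $\lo<\min\{n,\tau\}$. Hence after a finite time $\lo\geq\min\{n,\tau\}$ forever. This is (\ref{eq:goal}).
\end{proof}

SBL observe that when three groups compete for a single prize, a group that falls behind gives up while the other two carry on without it. A group that falls far behind also gives up under rule (\ref{eq:rule}). However, its collapse lowers the standard for everyone else. The leaders become nearly certain of their prizes and relax, the gap closes, and all the groups then climb together.

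Table 1 applies the results to SBL's example of sixteen wards. Rule (\ref{eq:rule}) raises the guarantee by seven eighths relative to pairing the wards, with a prize of the same maximum value.

\begin{center}
Table 1: Asymptotic Guaranteed Turnout with Sixteen Wards ($n\geq\Lambda$).\\[4pt]
\begin{tabular}{|l|c|}
\hline
Rule & Guaranteed turnout\\ \hline\hline
Any separate rule, including quotas & at most $16\sqrt{2\pi\Lambda}$\\ \hline
Eight WTA contests between pairs & $8\Lambda$\\ \hline
Rule (\ref{eq:rule}) as $\varepsilon\to0$, optimal among symmetric rules & $15\Lambda$\\ \hline
Any monotone rule & at most $15.8\Lambda$\\ \hline
\end{tabular}
\end{center}

\section{The Cost of Stable Support}\label{sec:cost}

A party may care more about what it expects to spend than about the largest prize it promises. We therefore drop the cap and allow every nonnegative monotone rule of at most polynomial growth, symmetric or not. The party fixes a turnout rate $p\in(0,1)$, such as the 60\% in SBL's example. Its \emph{target} is the profile with $\lambda_k=\lambda^*=pn$ for all $k$. In this section $n\to\infty$.

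Suppose prizes are rival, so that the party pays $g_k(A)$ for each member of group $k$. Since $\E[A_kg_k(A)]=\lambda_k\E\,g_k(A+e_k)$, expected spending on the group at an equilibrium target is $nU_k+c\lambda^*$. The second term is what the votes would cost under an open ballot. Thus $U_k$ is the extra amount per citizen that the party pays because it can reward only groups.

If the target need only be an equilibrium, this amount can be made arbitrarily small. The rule $g_k=c\,\mathbf 1\{A_k>q\}/f_{\lambda^*}(q)$ has pivot $c$ at the target, and its expected value vanishes as $q\to\infty$. We call an interior equilibrium \emph{stable} if it is Lyapunov stable under (\ref{eq:adjust}) for every vector of constant speeds.

\begin{theorem}\label{thm:cost}
The Price of Stability: Fix $K\geq2$ and $p\in(0,1)$, consider the rules of this section, and evaluate $U_k$ at the target.

(i) If the target is a stable equilibrium, then for every $k$,
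\[
U_k\geq c\int_0^{\lambda^*}(t/\lambda^*)^{\lambda^*}e^{\lambda^*-t}\,dt\ \sim\ c\sqrt{\pi\lambda^*/2}.
\]

(ii) If the rule is separate and the target is its only equilibrium, then $U_k\geq c\lambda^*$ for every $k$.

(iii) For large $n$ there is a symmetric rule under which the target is a stable equilibrium, every adjustment path converges to it, and $U_k\sim c\sqrt{\pi\lambda^*/2}$.
\end{theorem}

\begin{proof}
Set $c=1$. Write $P(t)$ for $PP_k$ when $\lambda_k=t$ and the other groups are at the target. Then $U_k\geq\int_0^{\lambda^*}P(t)\,dt$, with equality if $g_k$ vanishes when $A_k=0$.

(i) We must have $P'(\lambda^*)\leq0$. Otherwise, for large $r_k$, the linearization of (\ref{eq:adjust}) has positive trace and hence an eigenvalue with positive real part. By monotonicity, $P(t)=\sum_ad(a)f_t(a)$ with $d(a)\geq0$. Since $P(\lambda^*)=1$, the numbers $d(a)f_{\lambda^*}(a)$ form the distribution of a random variable $N$, and
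\[
P(t)=e^{\lambda^*-t}\,\E\big[(t/\lambda^*)^N\big].
\]
The condition $P'(\lambda^*)\leq0$ says that $\E N\leq\lambda^*$. By Jensen's inequality, $P(t)\geq e^{\lambda^*-t}(t/\lambda^*)^{\lambda^*}$ for $0<t\leq\lambda^*$, which gives the bound. After the substitution $t=\lambda^*-x\sqrt{\lambda^*}$, the integrand converges to $e^{-x^2/2}$ and is dominated by it. This gives the asymptotic value.

(ii) As in Proposition~\ref{prop:quota}(ii), uniqueness forces $P>1$ on $[0,\lambda^*)$.

(iii) Put $w=(\lambda^*)^{1/4}$, $q=\lfloor\lambda^*-2w\rfloor$ and $h=(n-\lambda^*)/3$. Let $g_k$ vanish at $a_k=0$ and have increments
\[
g_k(a+e_k)-g_k(a)=\beta\,\frac{\mathbf 1\{a_k=q\}}{f_{\lambda^*}(q)}+2\sum_{j\neq k}\Big[e^{q}\,\mathbf 1\{a_j=0\}+\mathbf 1\{a_k\leq\lambda^*+h,\ a_j\geq\lambda^*+2h\}\Big].
\]
Then $PP_k=\beta Q(\lambda_k)+D_k(\lambda)$, where $Q(t)=(t/\lambda^*)^qe^{\lambda^*-t}$ and
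\[
D_k(\lambda)=2\sum_{j\neq k}\Big[e^{q-\lambda_j}+\Pr(A_k\leq\lambda^*+h)\Pr(A_j\geq\lambda^*+2h)\Big].
\]
Choose $\beta$ so that $PP_k=1$ at the target.

Since $h$ is proportional to $n$, Poisson tail bounds show that $D_k=O(e^{-w})$ in two situations. The first is when $|\lambda_j-\lambda^*|\leq w$ for all $j\neq k$. In that case the partial derivatives of $D_k$ are also $O(e^{-w})$. The second is when $k$ is a leader and $\lo\geq\lambda^*-w$, for then either $\lambda_k\geq\lambda^*+3h/2$ or every $\lambda_j\leq\lambda^*+3h/2$. In particular $\beta=1-O(e^{-w})$, so the rule is monotone.

Next, $Q'(t)=Q(t)(q-t)/t$. For large $n$ and $|t-\lambda^*|\leq w$, this gives $Q(t)=1+o(1)$ and $Q'(t)\leq-w/(2\lambda^*)$. As $Q$ decreases on $[q,\infty)$,
\[
Q\geq1+\frac{1}{2w^2}\ \text{ on }[q,\lambda^*-w],\qquad Q\leq1-\frac1{2w^2}\ \text{ on }[\lambda^*+w,\infty).
\]
Now fix an adjustment path.

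1) If $\lambda_k\in[q,\lambda^*-w]$, then $PP_k>1$ whatever the other groups do. So a group whose turnout is ever at least $q$ eventually stays at or above $\lambda^*-w$. Suppose some group $k$ stays below $q$ forever. Then every other group has a pivot of at least $2$, so it reaches $n=\lambda^*+3h$ and stays there. But then $D_k\geq2-o(1)$, and $\lambda_k$ rises to $q$, a contradiction. Hence eventually $\lo\geq\lambda^*-w$.

2) From then on, every leader has $PP_k<1$ when $\hi\geq\lambda^*+w$. So the path enters the cube $\max_k|\lambda_k-\lambda^*|\leq w$ and remains there.

3) In this cube, let $k$ be a group farthest from the target, at distance $u$. Then $\beta Q(\lambda_k)-\beta$ has the sign of $\lambda^*-\lambda_k$ and magnitude at least $\beta wu/(2\lambda^*)$, while $D_k$ differs from its target value $1-\beta$ by $O(e^{-w})u$. So $u$ decreases exponentially fast. This proves both convergence and stability.

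Finally, $U_k\leq\int_0^{\lambda^*}Q(t)\,dt+O(\lambda^*e^{-w})$. For $0\leq x<\sqrt{\lambda^*}$,
\[
\log Q(\lambda^*-x\sqrt{\lambda^*})\leq\frac{(\lambda^*-q)x}{\sqrt{\lambda^*}}-\frac{qx^2}{2\lambda^*}\ \to\ -\frac{x^2}{2}.
\]
By dominated convergence, $U_k\leq(1+o(1))\sqrt{\pi\lambda^*/2}$. Part (i) gives the reverse inequality.
\end{proof}

The rule in part (iii) behaves like a quota at the target. If one group lags, the others are paid to overshoot, and their overshooting unlocks a payment per vote for the laggard. The rule makes enormous promises for very unlikely events, so its role is to identify the exact price. A party that cannot make such promises loses little when there are many groups. Use rule (\ref{eq:rule}) with $\zeta$ chosen so that $\tau=\lambda^*$. Its equilibria lie in $R$ and have $\tau\leq\lambda_k\leq\bar\tau$, so each group wins with probability at most $\Phi(2\varepsilon)+o(1)$. As $\varepsilon\to0$, the resulting bound on the expected prize approaches $\sqrt{K/(K-1)}$ times the price in Theorem~\ref{thm:cost}. With sixteen wards the excess is about three percent.

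\section{Conclusions}

In the prize-only Poisson game, competition between groups is valuable because it removes low turnout equilibria. Rules that judge groups separately guarantee a turnout at most proportional to the prize, while competition guarantees a turnout proportional to its square, until the groups run out of voters. For large prizes, winner-take-all is the best monotone rule for two groups. With more groups the best symmetric rule compares each group with the average of its rivals, and it gives up only one group's worth of votes relative to the most favorable equilibrium of a quota.

The analysis assumes a common voting cost known to the party, groups of equal expected size, and an election whose outcome is not in doubt. Within that setting one gap remains. For $K\geq3$ and $n\geq\Lambda$, Theorem~\ref{thm:many} and Proposition~\ref{prop:upper} place the best asymptotic guarantee among all monotone rules between $(K-1)\Lambda$ and $(K-\frac15)\Lambda$. We conjecture that the lower value is correct. To prove this it would suffice to establish Lemma~\ref{lem:normal} with $b_K=K-1$.

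\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Al-Najjar, N. and R. Smorodinsky. 2000. ``Pivotal Players and the Characterization of Influence.'' \emph{Journal of Economic Theory} 92.
\item Bornstein, G., U. Gneezy and R. Nagel. 2002. ``The Effect of Intergroup Competition on Group Coordination: An Experimental Study.'' \emph{Games and Economic Behavior} 41.
\item Browder, F. 1960. ``On Continuity of Fixed Points under Deformations of Continuous Mappings.'' \emph{Summa Brasiliensis Mathematicae} 4.
\item Camboni, M. and M. Porcellacchia. 2023. ``Monitoring Team Members: Information Waste and the Transparency Trap.'' Working paper.
\item Cusumano, C., T. Gan and F. Pieroth. 2024. ``Misaligning Incentives in Teams.'' Working paper.
\item Dal B\'o, E. 2007. ``Bribing Voters.'' \emph{American Journal of Political Science} 51.
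\item Fleckinger, P., D. Martimort and N. Roux. 2024. ``Should They Compete or Should They Cooperate? The View of Agency Theory.'' TSE Working Paper 1421.
\item Fudenberg, D., D. Levine and W. Pesendorfer. 1998. ``When Are Nonanonymous Players Negligible?'' \emph{Journal of Economic Theory} 79.
\item Gingerich, D. and L. F. Medina. 2013. ``The Endurance and Eclipse of the Controlled Vote.'' \emph{Economics and Politics} 25.
\item Green, J. and N. Stokey. 1983. ``A Comparison of Tournaments and Contracts.'' \emph{Journal of Political Economy} 91.
\item Halac, M., I. Kremer and E. Winter. 2024. ``Monitoring Teams.'' \emph{American Economic Journal: Microeconomics} 16.
\item Holmstr\"om, B. 1982. ``Moral Hazard in Teams.'' \emph{Bell Journal of Economics} 13.
\item Kaas, R. and J. Buhrman. 1980. ``Mean, Median and Mode in Binomial Distributions.'' \emph{Statistica Neerlandica} 34.
\item Lazear, E. and S. Rosen. 1981. ``Rank-Order Tournaments as Optimum Labor Contracts.'' \emph{Journal of Political Economy} 89.
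\item Ma, C. 1988. ``Unique Implementation of Incentive Contracts with Many Agents.'' \emph{Review of Economic Studies} 55.
\item Mirrlees, J. 1999. ``The Theory of Moral Hazard and Unobservable Behaviour: Part I.'' \emph{Review of Economic Studies} 66.
\item Myerson, R. 1998. ``Population Uncertainty and Poisson Games.'' \emph{International Journal of Game Theory} 27.
\item Park, H. and C.-O. Song. 2025. ``Non-Monitoring Monitoring in Teams.'' Working paper.
\item Rueda, M. 2015. ``Buying Votes with Imperfect Local Knowledge and a Secret Ballot.'' \emph{Journal of Theoretical Politics} 27.
\item Schwartz, T. 1987. ``Your Vote Counts on Account of the Way It Is Counted.'' \emph{Public Choice} 54.
\item Segal, I. 2003. ``Coordination and Discrimination in Contracting with Externalities: Divide and Conquer?'' \emph{Journal of Economic Theory} 113.
\item Shleifer, A. 1985. ``A Theory of Yardstick Competition.'' \emph{RAND Journal of Economics} 16.
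\item Smith, A. and B. Bueno de Mesquita. 2012. ``Contingent Prize Allocation and Pivotal Voting.'' \emph{British Journal of Political Science} 42.
\item Smith, A. and B. Bueno de Mesquita. 2019. ``Motivating Political Support with Group-Based Rewards.'' \emph{Journal of Theoretical Politics} 31.
\item Smith, A., B. Bueno de Mesquita and T. LaGatta. 2017. ``Group Incentives and Rational Voting.'' \emph{Journal of Theoretical Politics} 29. arXiv:1106.3102.
\item Winter, E. 2004. ``Incentives and Discrimination.'' \emph{American Economic Review} 94.
\end{list}

\end{document}
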